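\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\mathchardef\mhyphen="2D
\newcommand{\mindisagree}{\ensuremath{\mathsf{min\mhyphen disagree}}}
\newcommand{\disagree}{\ensuremath{\mathsf{disagree}}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\ngt}{\mathsf{neg}}
\newcommand{\hng}{\widehat{\mathsf{neg}}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Correlation Clustering with Bounded Weights in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
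Correlation clustering with weights $\pm1$ can be approximated arbitrarily well in one pass and $\tO(n)$ space, whereas with arbitrary weights no approximation of the optimum is possible in $o(n^2)$ space. We ask what happens in between, when all weights have magnitude in $[1,W]$. Ignoring the magnitudes loses a factor of $W$. We show that the one-pass threshold for finding a clustering is exactly $\sqrt W$. A $(1+\epsilon)\sqrt W$-approximation can be found in $\tO(n\epsilon^{-2})$ space, even in dynamic streams, and every ratio below $\sqrt W$ requires $\Omega(n^2)$ bits. For each fixed $W$, polynomial time suffices for the ratio $\sqrt W+O(\log 2W)$.

We also determine the thresholds of the related problems. For estimating the optimal cost the threshold is $W$. For finding a clustering with at most $k$ clusters it is $1$ when $k\le3$ and $W$ when $k\ge4$. For fixed $W$, a second pass lowers all these thresholds to $1$.
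\end{abstract}

\section{Introduction}

An instance of correlation clustering~\cite{BBC} is a complete graph $G$ on a set $V$ of $n$ nodes, with a real weight $w_{uv}$ on every pair. A clustering $\cC$, that is, a partition of $V$, pays $|w_{uv}|$ for each positive edge that it cuts and for each negative edge that it leaves inside a cluster. The total is $\disagree(\cC)$. Its minimum over all clusterings is $\mindisagree(G)$, and its minimum over clusterings with at most $k$ clusters is $\mindisagree_k(G)$.

Offline, the problem is APX-hard for unit weights~\cite{CGW} and has an $O(\log n)$-approximation for arbitrary weights~\cite{CGW,DEFI}. We study \emph{bounded weights}, meaning $1\le|w_{uv}|\le W$ for all pairs. Jafarov et al.~\cite{JKMM} gave a $(3+2\ln W)$-approximation that covers this case. More recently, methods based on the cluster LP have been extended to weights in a fixed range~\cite{GS} and to pseudometric weights~\cite{FLL}.

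\paragraph{Correlation Clustering in Data Streams.}
Ahn, Cormode, Guha, McGregor and Wirth~\cite{ACGMW} considered unit, bounded and arbitrary weights. For unit weights, they observed that one pass and $\tO(n\epsilon^{-2})$ space give a $(1+\epsilon)$-approximation in exponential time. Polynomial-time one-pass algorithms followed~\cite{BCMT,CKLPU,CM}, and Assadi, Khanna and Putterman~\cite{AKP} showed how to match any offline ratio. For arbitrary weights, Ahn et al.\ proved that deciding whether the optimum is zero takes $\Omega(n^2)$ bits in one pass. Their algorithm for this case stores every negative edge; Dong et al.~\cite{DJLP} avoid this with the help of predictions.

For bounded weights, the only minimization result of~\cite{ACGMW} is an approximation scheme for two clusters. It rests on a sketch for evaluating two-cluster partitions, which was recently improved~\cite{LNSW}. For more clusters, the best one-pass semi-streaming guarantee we are aware of comes from treating every weight as $\pm1$, at the price of a factor $W$. There is no room to store the magnitudes of the negative edges. How much of that factor must therefore be lost? This question does not seem to have been considered.

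\paragraph{Computational Model.}
We use the dynamic graph stream model of~\cite{ACGMW}: edges are inserted and deleted, and each update carries the weight of its edge. The final graph is complete, with weight magnitudes in $[1,W]$ for a known $W\le\poly(n)$. Weights are multiples of a common unit of size at least $1/\poly(n)$. We assume that $1$, $\sqrt W$ and $W$ are permitted magnitudes, as they are for integer weights when $W$ is a square. To \emph{estimate} a quantity $z$ within a factor $\rho$ is to return a number in $[z,\rho z]$. Our algorithms succeed with high probability, meaning $1-1/\poly(n)$, and we take $0<\epsilon\le1/2$. Our lower bounds hold for insertion-only streams and success probability $2/3$; we do not consider guarantees that hold only in expectation.

\subsection{Our Results}

Table~\ref{tab} gives the thresholds.

\begin{table}[t]
\caption{Approximation thresholds for fixed $W$ and $k$. An entry $t$ means that the ratio $(1+\epsilon)t$ is achievable in $\tO(n)$ space and, when $t>1$, that every ratio below $t$ needs $\Omega(n^2)$ bits. The row $k=2$ is due to~\cite{ACGMW}.}
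\label{tab}
\centering\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Problem & One pass, clustering & One pass, cost & Two passes, both\\
\hline
$\mindisagree$ & $\sqrt W$ & $W$ & $1$\\
$\mindisagree_2$ & $1$ & $1$ & $1$\\
$\mindisagree_3$ & $1$ & $W$ & $1$\\
$\mindisagree_k$, $k\ge4$ & $W$ & $W$ & $1$\\
\hline
\end{tabular}
\end{table}

\paragraph{Any Number of Clusters.}
Our main result is a one-pass $(1+\epsilon)\sqrt W$-approximation in $\tO(n\epsilon^{-2})$ space (Theorem~\ref{thm:main}). The space bound holds for every $W\le\poly(n)$, and the ratio is optimal (Theorem~\ref{thm:lb1}). The optimal cost cannot be estimated within any factor below $W$, so the algorithm returns a clustering that is better than it can certify. For fixed $W$ we obtain the ratio $\sqrt W+O(\log 2W)$ in polynomial time (Theorem~\ref{thm:poly}).

\paragraph{A Fixed Number of Clusters.}
A one-pass $(1+\epsilon)$-approximation exists for three clusters (Theorem~\ref{thm:three}), although its cost cannot be estimated. From four clusters on, ignoring the magnitudes is optimal (Theorem~\ref{thm:lb2}).

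\paragraph{Two Passes.}
For fixed $W$, two passes give a $(1+\epsilon)$-approximation of both the clustering and the cost in all these problems (Theorem~\ref{thm:two}).

\medskip
The algorithm of Theorem~\ref{thm:poly} uses $\tO(n)$ space during the stream and polynomial space afterwards. The others keep to their space bounds throughout, but take exponential time. Since the problem is APX-hard at $W=1$, one should not expect to reach the exact threshold for every $W$ in polynomial time.

\subsection{Techniques and Roadmap}

Suppose that every negative magnitude is replaced by $\sqrt W$. The cost of a clustering then changes by at most a factor $\sqrt W$ in either direction, which by itself only gives the ratio $W$ again. In Section~\ref{sec:main} we show that the optimum of the modified instance is in fact a $\sqrt W$-approximation. The proof compares it both with the true optimum and with the common refinement of the two. The second comparison is unavailable when the number of clusters is restricted.

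Errors in the second comparison are magnified by a power of $W$, so we need a clustering that \emph{no} refinement improves. Section~\ref{sec:basic} develops a sketch whose error on a refinement is bounded by the drop in a potential. It is a signed variant of the power cut sparsifier of Filtser, Kapralov and Makarov~\cite{FKM}, applied to a graph that is defined only after the stream. Our use of fresh copies with a slowly decreasing parameter is also modelled on their expander decomposition.

Section~\ref{sec:poly} gives the polynomial-time algorithm, using the de-sparsification idea of~\cite{AKP} and the random partitions of~\cite{CKR}. Section~\ref{sec:two} gives the two-pass algorithm. Its first pass selects the pairs that may share a cluster, as in the preclustering of~\cite{CLLN}; short walks were used for this purpose in~\cite{FLL}. Section~\ref{sec:lower} contains the lower bounds, the first of which reweights a three-node gadget from~\cite{ACGMW}.

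\section{Basic Data Structures and Applications}\label{sec:basic}

Let $E^+$ and $E^-$ be the sets of positive and negative edges. For a clustering $\cC$, let $\cC(v)$ be the cluster of $v$ and let $I(\cC)$ be the set of pairs inside clusters. We write
\[
\pos(\cC)=\sum_{e\in E^+\setminus I(\cC)}w_e,\quad
\ngt(\cC)=\sum_{e\in E^-\cap I(\cC)}|w_e|,\quad
N(\cC)=|E^-\cap I(\cC)|,\quad
U(\cC)=|E^+\triangle I(\cC)| .
\]
Thus $\disagree=\pos+\ngt$ and $U\le\disagree\le W\cdot U$. Moreover,
\begin{equation}\label{eq:dist}
\dist(\cA,\cC):=|I(\cA)\triangle I(\cC)|\le U(\cA)+U(\cC).
\end{equation}
The common refinement $\cA\wedge\cC$ is given by $I(\cA\wedge\cC)=I(\cA)\cap I(\cC)$. A clustering counts as a refinement of itself. Throughout, $\cB$ is a fixed optimal solution of the problem under discussion, and $\OPT$ is its cost.

We use three standard linear sketches of a vector. One estimates the squared $\ell_2$-norm within $1+\delta$ in $\tO(\delta^{-2})$ space~\cite{AMS}. One recovers an $s$-sparse vector in $\tO(s)$ space. The third, an $\ell_0$-sampler, returns a uniformly random nonzero coordinate and its value in $\tO(1)$ space~\cite{JST}. Its error in total variation is $1/\poly(n)$, and we include this in the failure probability.

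We also use Bernstein's inequality~\cite{Tropp}. If $Y_i$ are independent, centered, symmetric $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\E Y_i^2\|\le\nu$, then
\[
\Pr\Big[\big\|\textstyle\sum_iY_i\big\|\ge t\Big]\le 2d\exp\big(-t^2/(2\nu+2bt/3)\big).
\]

\subsection{First Data Structure: A Sketch of the Signs}

\begin{theorem}[Ahn et al.~\cite{ACGMW}, Section 2.1]\label{thm:signs}
There is a one-pass sketch of size $\tO(n\epsilon^{-2})$ that, with high probability, estimates $U(\cC)$ within $1+\epsilon$ for all clusterings $\cC$ simultaneously.
\end{theorem}

Minimizing the estimate by enumeration, and using $U\le\disagree\le W\cdot U$, gives the baseline.

\begin{corollary}\label{cor:base}
For $\mindisagree$ and $\mindisagree_k$, one pass and $\tO(n\epsilon^{-2})$ space suffice to find a $(1+\epsilon)W$-approximate clustering and to estimate $\OPT$ within $(1+\epsilon)W$.
\end{corollary}

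\subsection{Second Data Structure: Sparsification}

Write $L_H$ for the Laplacian of a positively weighted graph $H$.

\begin{theorem}[Kapralov et al.~\cite{KLMMS}]\label{thm:sparse}
Given a positively weighted graph $H$ as a dynamic stream, a one-pass polynomial-time algorithm with $\tO(n\delta^{-2})$ space returns, with high probability, a reweighted subgraph $H'$ with $(1-\delta)L_H\preceq L_{H'}\preceq(1+\delta)L_H$.
\end{theorem}

Apply this to the positive edges. Since $\pos(\cC)$ is half the sum of the cuts around the clusters, the suitably scaled weight $h(\cC)$ of the sparsifier edges cut by $\cC$ satisfies, for all clusterings,
\begin{equation}\label{eq:h}
\pos(\cC)\le h(\cC)\le(1+\epsilon)\pos(\cC),\qquad h(\cA\wedge\cC)\le h(\cA)+h(\cC).
\end{equation}

\paragraph{Application to $\mindisagree_3$.}
In addition to $h$, compute $M=|E^-|$ and draw $s$ independent uniform negative edges with $\ell_0$-samplers. (The case $M=0$ is trivial.) Let $\hng(\cC)$ be $M/s$ times the total magnitude of the samples in $I(\cC)$. Return the clustering with at most three clusters that minimizes $h+\hng$. This function may be a poor estimate of the cost, but it estimates differences of costs well.

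\begin{theorem}\label{thm:three}
There is a one-pass $\tO(nW\epsilon^{-2})$-space algorithm that finds a $(1+\epsilon)$-approximate clustering for $\mindisagree_3$.
\end{theorem}

\begin{proof}
Let $B_1,B_2,B_3$ be the clusters of $\cB$, with sizes $n_1\ge n_2\ge n_3\ge0$. Let $\cA\ne\cB$ be another solution, let $c=\disagree(\cA)$, and let $m\ge1$ be the least number of nodes that must be relabelled to turn $\cB$ into $\cA$. We claim that
\begin{equation}\label{eq:moves}
mn_2\le27\,\dist(\cA,\cB).
\end{equation}
Arrange the sets $B_i\cap A_j$ in a $3\times3$ table. Two nodes in different cells of the same row or column form a pair counted by $\dist$. Row~1 has a cell of size at least $n/9$, and row~2 has a cell of size at least $n_2/3$. If these cells share a column, then $\dist\ge nn_2/27$. Otherwise, number the columns so that they are the cells $(1,1)$ and $(2,2)$, taking the largest cell in each row. Both have size at least $n_2/3$, and every off-diagonal cell shares a row or a column with one of them. At least $m$ nodes lie off the diagonal, so $\dist\ge mn_2/3$. This proves the claim.

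A negative edge either has an endpoint outside $B_1$ or is paid for by $\cB$, so $M\le2nn_2+\OPT$. By~\eqref{eq:dist}, $\dist(\cA,\cB)\le2c$. With~\eqref{eq:moves} and $m\le n$, this gives $mM/n\le109c$.

The variable $\hng(\cA)-\hng(\cB)$ has mean $\ngt(\cA)-\ngt(\cB)$. It is a sum of independent terms of magnitude at most $WM/s$, and its variance is at most $(WM/s)(\ngt(\cA)+\ngt(\cB))\le2cWM/s$. It therefore deviates from its mean by more than $\epsilon c$ with probability at most
\[
2\exp\big(-\Omega(\epsilon^2sc/(WM))\big)\le2\exp\big(-\Omega(\epsilon^2sm/(Wn))\big).
\]
At most $(2n)^m$ clusterings have a given value of $m$. So for a suitable $s=O(\epsilon^{-2}Wn\log n)$, with high probability no such deviation occurs. The output $\cA$ then satisfies $(1-\epsilon)\disagree(\cA)\le h(\cB)+\ngt(\cB)\le(1+\epsilon)\OPT$. Rescaling $\epsilon$ completes the proof.
\end{proof}

\subsection{Third Data Structure: Residual Sketch}\label{sec:residual}

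The next structure estimates how many negative edges a refinement cuts. Fix $0<\delta<1$. Theorem~\ref{thm:signs} provides, after the stream, a clustering $\cC_0$ with $U(\cC_0)\le2\,\OPT$. Define the residual matrix, with zero diagonal, by
\[
Z_{uv}=\mathbf 1[uv\in I(\cC_0)]-\mathbf 1[uv\in E^+]\in\{-1,0,1\}.
\]
Then $N(\cC)=|I(\cC)\setminus I(\cC_0)|+\sum_{e\in I(\cC)}Z_e$. We keep linear sketches of the rows of the adjacency matrix of $E^+$ during the stream, and turn them into sketches of the rows of $Z$ once $\cC_0$ is known. Let $d_v$ be the number of nonzero entries in row $v$ of $Z$.

\begin{enumerate}
\item Use $\ell_2$-sketches to obtain integers $D_v$ with $d_v\le D_v\le(1+\delta)d_v$.
\item For each $v$ with $d_v>0$, draw $r=O(\delta^{-2}\log n)$ independent uniform nonzero entries of row $v$. Starting from $\hat Z=0$, each draw of an entry $uv$ adds $\frac{Z_{uv}}{r}\cdot\frac{D_uD_v}{D_u+D_v}$ to the value $\hat Z_{uv}$ of the unordered pair.
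\item Define $\hat N(\cC)=|I(\cC)\setminus I(\cC_0)|+\sum_{e\in I(\cC)}\hat Z_e$.
\end{enumerate}
This takes $\tO(n\delta^{-2})$ space. Write $D(S)=\sum_{v\in S}D_v$, and define the integer-valued potential
\[
R(\cC)=\sum_{S\in\cC}g(D(S)),\qquad\text{where } g(m)=2\sum_{i=1}^m\lceil\log_2i\rceil .
\]
If $a\le b$ then $g(a+b)\ge g(a)+g(b)+2a$, since $b+i\ge2i$ for $i\le a$. Let $\cC$ refine $\cA$, and reassemble each cluster of $\cA$ from its parts in decreasing order of $D$. The potential grows by at least twice the $D$-value of all parts but the first. Hence
\begin{equation}\label{eq:drop}
R(\cA)-R(\cC)\ \ge\ \sum_{S\in\cA}\ \sum_{X\in\cC,\,X\subseteq S}\min\{D(X),D(S\setminus X)\}.
\end{equation}
In particular $0\le R\le R_{\max}:=g(D(V))$. Since $D(V)\le\min\{8\,\OPT,2n^2\}$, we have both $R_{\max}=O(\OPT\log n)$ and $R_{\max}=O(n^2\log n)$.

\begin{lemma}\label{lem:residual}
Fix $\cC_0$, the values $D_v$ and a clustering $\cA$. With high probability over Step~2, every refinement $\cC$ of $\cA$ satisfies
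\[
\big|(\hat N(\cA)-\hat N(\cC))-(N(\cA)-N(\cC))\big|\le\delta\,(R(\cA)-R(\cC)).
\]
\end{lemma}

\begin{proof}
We have $\E\hat Z_{uv}=\theta_{uv}Z_{uv}$, where $\theta_{uv}=\frac{1/d_u+1/d_v}{1/D_u+1/D_v}\in[1,1+\delta]$. We work in the coordinates $v$ with $D_v>0$, and put $b_{uv}=e_u/\sqrt{D_u}-e_v/\sqrt{D_v}$. To a draw of $uv$ associate the matrix
\[
Y=\frac{Z_{uv}}r\cdot\frac{b_{uv}b_{uv}^T}{\|b_{uv}\|^2}
\]
if $uv\in I(\cA)$, and $Y=0$ otherwise. Then $\|Y\|\le1/r$, and summing over all draws gives
\[
\sum Y=\sum_{uv\in I(\cA),\,Z_{uv}\ne0}\hat Z_{uv}b_{uv}b_{uv}^T,
\qquad
\sum\E Y^2\preceq\frac1r\sum_{uv:\,Z_{uv}\neq0}\theta_{uv}b_{uv}b_{uv}^T\preceq\frac4r\,\mathrm{Id}.
\]
The last step uses $(b_{uv}^Tx)^2\le2x_u^2/D_u+2x_v^2/D_v$ and $d_v\le D_v$. By Bernstein's inequality, $\|\sum(Y-\E Y)\|\le\delta$ with high probability.

Let $X\subseteq S\in\cA$, and let $Z(X,S\setminus X)$ denote the sum of $Z$ over the pairs across this cut. Evaluate the quadratic form at the vector with entries $\sqrt{D_v}$ on $X$ and $0$ elsewhere. This shows that $\hat Z(X,S\setminus X)$ is within $\delta D(X)$ of its mean. The mean is within $\delta D(X)$ of $Z(X,S\setminus X)$, because at most $D(X)$ nonzero entries cross the cut. The same holds with $X$ and $S\setminus X$ exchanged, so
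\[
|\hat Z(X,S\setminus X)-Z(X,S\setminus X)|\le2\delta\min\{D(X),D(S\setminus X)\}.
\]
As $X$ ranges over the clusters of $\cC$, these cuts count each pair of $I(\cA)\setminus I(\cC)$ twice. The lemma now follows from~\eqref{eq:drop}.
\end{proof}

\section{Stable Clusterings in Small Space: \mindisagree}\label{sec:main}

This section is devoted to the main upper bound.

\begin{theorem}\label{thm:main}
For every $W\le\poly(n)$, there is a one-pass $\tO(n\epsilon^{-2})$-space algorithm that finds a $(1+\epsilon)\sqrt W$-approximate clustering for $\mindisagree$.
\end{theorem}

\subsection{From Stability to Approximation}

Put $\lambda=\sqrt W$. For a function $h$ satisfying~\eqref{eq:h}, define the surrogate cost $\Phi(\cC)=h(\cC)+\lambda N(\cC)$. Call a clustering \emph{stable} if none of its refinements has smaller surrogate cost.

\begin{lemma}\label{lem:stable}
If $\Phi(\cA)\le\Phi(\cB)+\eta_1$ and $\Phi(\cA)\le\Phi(\cA\wedge\cB)+\eta_2$, then
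\[
\disagree(\cA)\le\lambda\,(h(\cB)+\ngt(\cB))+\eta_1+(\lambda-1)\eta_2 .
\]
\end{lemma}

\begin{proof}
Let $\alpha=N(\cA)-N(\cA\wedge\cB)$ and $\beta=N(\cB)-N(\cA\wedge\cB)$. The two hypotheses and~\eqref{eq:h} give
\[
h(\cA)+\lambda\alpha\le h(\cB)+\lambda\beta+\eta_1,
\qquad
\lambda\alpha\le h(\cA\wedge\cB)-h(\cA)+\eta_2\le h(\cB)+\eta_2 .
\]
Adding $\lambda-1$ times the second inequality to the first yields
\[
h(\cA)+W\alpha\le\lambda h(\cB)+\lambda\beta+\eta_1+(\lambda-1)\eta_2 .
\]
Now add $\ngt(\cA\wedge\cB)$ to both sides. On the left, $\ngt(\cA\wedge\cB)+W\alpha\ge\ngt(\cA)$. On the right, $\ngt(\cA\wedge\cB)+\lambda\beta\le\lambda\,\ngt(\cB)$.
\end{proof}

\subsection{Finding a Stable Clustering}

Lemma~\ref{lem:residual} applies only to a clustering chosen independently of the samples. We therefore refine in rounds, with fresh samples in each round. The potential is added to the objective to make up for the estimation error, and its coefficient decreases from round to round.

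Choose $T=O(\log n)$ so that $2^{T-1}>R_{\max}$ on every input. Let $\delta=c\epsilon/\log^2n$ for a small constant $c>0$, and let $\kappa_t=\delta(1+6(T-t))$.

\begin{enumerate}
\item In one pass, compute $h$, $\cC_0$ and the values $D_v$. Repeat Step~2 of Section~\ref{sec:residual} independently $T$ times, in the same pass, to obtain $\hat N_1,\dots,\hat N_T$.
\item Let $\cA_0=\{V\}$. For $t=1,\dots,T$, find by enumeration a refinement $\cA_t$ of $\cA_{t-1}$ that minimizes
\[
h(\cC)+\lambda\big(\hat N_t(\cC)+\kappa_tR(\cC)\big).
\]
\item Return $\cA_T$.
\end{enumerate}
The space is $\tO(Tn\delta^{-2})=\tO(n\epsilon^{-2})$. The samples of round $t$ play no part in the choice of $\cA_{t-1}$. We may therefore assume that the conclusion of Lemma~\ref{lem:residual} holds for $\hat N_t$ and $\cA_{t-1}$, for every $t$.

\begin{lemma}\label{lem:rounds}
The clustering $\cA_T$ is stable, and $\Phi(\cA_T)\le\Phi(\cB)+\epsilon\lambda\,\OPT$.
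\end{lemma}

\begin{proof}
Let $\Delta_t=R(\cA_{t-1})-R(\cA_t)\ge0$. Since $\cA_{t-1}$ is a candidate in round $t$,
\begin{equation}\label{eq:up}
\Phi(\cA_t)-\Phi(\cA_{t-1})\le\lambda(\kappa_t+\delta)\Delta_t .
\end{equation}
Let $\cC$ refine $\cA_t$, and put $\Delta=R(\cA_t)-R(\cC)$. Then $\cC$ is also a candidate in round $t$. Measured relative to $\cA_{t-1}$, the error of $\hat N_t$ is at most $\delta\Delta_t$ on $\cA_t$ and at most $\delta(\Delta_t+\Delta)$ on $\cC$. Hence
\begin{equation}\label{eq:down}
\Phi(\cC)-\Phi(\cA_t)\ge\lambda\big((\kappa_t-\delta)\Delta-2\delta\Delta_t\big).
\end{equation}
Take $\cC=\cA_{t+1}$ and compare with~\eqref{eq:up} for round $t+1$. We get $(\kappa_t-\kappa_{t+1}-2\delta)\Delta_{t+1}\le2\delta\Delta_t$, that is, $\Delta_{t+1}\le\Delta_t/2$. Thus $\Delta_T\le R_{\max}/2^{T-1}<1$, and $\Delta_T=0$ because it is an integer. As $\kappa_T=\delta$, inequality~\eqref{eq:down} for $t=T$ says that $\cA_T$ is stable.

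In the first round $\cB$ is a candidate, so $\Phi(\cA_1)\le\Phi(\cB)+\lambda(\kappa_1+2\delta)R_{\max}$. By~\eqref{eq:up}, the later rounds add at most $\lambda(\kappa_1+\delta)R_{\max}$ in total. The excess over $\Phi(\cB)$ is therefore $O(\lambda\delta T\log n)\OPT$, which is at most $\epsilon\lambda\,\OPT$ when $c$ is small enough.
\end{proof}

Lemma~\ref{lem:stable}, with $\eta_1=\epsilon\lambda\,\OPT$ and $\eta_2=0$, gives $\disagree(\cA_T)\le(1+2\epsilon)\lambda\,\OPT$. Halving $\epsilon$ proves Theorem~\ref{thm:main}.

\section{Convex Programming: \mindisagree\ in Polynomial Time}\label{sec:poly}

We next show that polynomial time costs only a lower-order term in the ratio.

\begin{theorem}\label{thm:poly}
For every fixed $W$, there is a one-pass algorithm that stores $\tO(n)$ bits during the stream and then finds, in polynomial time, a $(\sqrt W+O(\log 2W))$-approximate clustering for $\mindisagree$. The constant in $O(\log 2W)$ is absolute.
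\end{theorem}

In this section $h=\pos$, so that $\Phi=\pos+\lambda N$, and $\delta=1/(8W^2)$. We meet the first hypothesis of Lemma~\ref{lem:stable} by rounding a linear program, and the second by splitting clusters.

\paragraph{A Fractional Instance.}
In the stream, count $|E^+|$ and apply Theorem~\ref{thm:sparse} with accuracy $\delta/4$ to the positive graph, once without weights and once with them. Call the results $H_1$ and $H_2$. Following~\cite{AKP}, find vectors $y,z$, indexed by pairs, such that
\[
0\le y_e\le1,\qquad y_e\le z_e\le Wy_e,\qquad \textstyle\sum_ey_e=|E^+|,
\]
and such that $L_y$ and $L_z$ are within a factor $1\pm\delta/3$ of $L_{H_1}$ and $L_{H_2}$ in the semidefinite order. The true graph is feasible for this semidefinite program. Numerical error is harmless: we fix $y=z=0$ between components of $H_1$, and the nonzero eigenvalues of both sparsifiers are at least $1/\poly(n)$. Every $y$-cut and $z$-cut is thus within $1\pm\delta$ of the corresponding unweighted or weighted positive cut. Define
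\[
\pos'(\cC)=\sum_{e\notin I(\cC)}z_e,\qquad N'(\cC)=\sum_{e\in I(\cC)}(1-y_e),\qquad\Phi'=\pos'+\lambda N'.
\]
Observe that $N'(\cC)=|I(\cC)|-|E^+|+\sum_{e\notin I(\cC)}y_e$ and $N(\cC)=|I(\cC)|-|E^+|+|E^+\setminus I(\cC)|$. Therefore, on every clustering,
\begin{equation}\label{eq:proxy}
|\pos'-\pos|\le\delta\,\pos,\qquad|N'-N|\le\delta\,\pos,\qquad|\Phi'-\Phi|\le\Phi/(4W).
\end{equation}

\paragraph{Rounding.}
For a pseudometric $x$ on $V$ with values in $[0,1]$, put $P(x)=\sum_ez_ex_e$ and $Q(x)=\sum_e(1-y_e)(1-x_e)$. A rounding with logarithmic loss in $W$ was first given in~\cite{JKMM}. We need one that loses almost nothing on the negative edges.

\begin{lemma}\label{lem:round}
Let $\rho=8+24\ln(2W)$. Given $x$, one can sample in polynomial time a clustering $\cC$ with
\[
\E N'(\cC)\le(1+1/W)\,Q(x)\qquad\text{and}\qquad\E\,\pos'(\cC)\le\rho\,(P(x)+Q(x)).
\]
\end{lemma}

\begin{proof}
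Choose $\tau$ uniformly from $[1/(4W),1/2]$; its density is at most $4$. Let $K_u=\{c:x_{uc}\le\tau\}$. As in~\cite{CKR}, order $V$ randomly, label each $u$ by the first node of $K_u$, and cluster by label. Nodes $u,v$ can share a label only if $x_{uv}\le2\tau$. This has probability at most $(1-x_{uv})/(1-\frac1{2W})$, which gives the first bound.

Given $\tau$, the nodes $u,v$ are separated with probability $|K_u\triangle K_v|/|K_u\cup K_v|$. So $\E\,\pos'(\cC)\le\sum_u\E J_u$, where
\[
J_u=\sum_vz_{uv}\,|K_u\setminus K_v|/|K_u| .
\]
Let $\Lambda_u$ be the contribution of the pairs at $u$ to $P(x)+Q(x)$, and let $n_u=|\{c:x_{uc}\le1/2\}|$. We split the values of $\tau$ into two cases.

Suppose that $(W+1)|K_u|<n_u$. Each of the $n_u-|K_u|$ nodes at distance in $(\tau,1/2]$ from $u$ contributes at least $\tau$ to $\Lambda_u$, because $z\ge y$. Hence $\sum_{v\in K_u}z_{uv}\le W|K_u|\le\Lambda_u/\tau$. Also $\sum_{v\notin K_u}z_{uv}\le\Lambda_u/\tau$. So $J_u\le2\Lambda_u/\tau$, and this case contributes at most $8\ln(2W)\Lambda_u$ to $\E J_u$.

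Suppose instead that $(W+1)|K_u|\ge n_u$. The $j$th nearest node to $u$ lies in $K_u\setminus K_v$ only for $\tau$ in an interval of length at most $x_{uv}$, and when it does, $|K_u|\ge j$. So this case contributes at most
\[
\sum_v4z_{uv}x_{uv}\sum_{j=1}^{n_u}\frac1{\max\{j,\,n_u/(W+1)\}}\le4\,(1+\ln(W+1))\,\Lambda_u .
\]
The second bound follows, since $\sum_u\Lambda_u=2(P(x)+Q(x))$.
\end{proof}

Solve the linear program that minimizes $\rho P(x)+(\lambda+1+\rho)Q(x)$ over pseudometrics with values in $[0,1]$. By Lemma~\ref{lem:round}, its value bounds the expectation of $\Phi'$ after rounding. By~\eqref{eq:proxy}, the $0/1$ pseudometric of $\cB$ has value at most $\lambda N(\cB)+O(\rho)\OPT$. Round $O(W\log n)$ times and keep the clustering $\cA_0$ with the least $\Phi'$. By Markov's inequality, with high probability this loses at most a further factor $1+1/W$, and so
\begin{equation}\label{eq:start}
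\Phi'(\cA_0)\le\lambda N(\cB)+O(\rho)\,\OPT .
\end{equation}

\paragraph{Splitting.}
We use the following result of Frieze and Kannan~\cite{FK}. For fixed $\zeta>0$ and a complete graph on $m$ nodes with weights in $[-1,1]$, a cut whose weight is within $\zeta m^2$ of the maximum can be found in randomized polynomial time.

For a cluster $S$ and $X\subseteq S$, splitting off $X$ changes $\Phi'$ by
\[
f_S(X)=\sum_{u\in X,\,v\in S\setminus X}\big(z_{uv}-\lambda(1-y_{uv})\big),
\]
a sum of terms in $[-W,W]$. Put $\xi=\delta/(2W)$. In each cluster $S$, test all singletons $X$, and also a set that minimizes $f_S$ up to an additive $W\xi^2|S|^2$. If a tested set has $f_S(X)<0$, split it off and repeat. Starting from $\cA_0$, this stops after fewer than $n$ splits. We return the resulting clustering $\cA$.

\begin{lemma}\label{lem:split}
For all $X\subseteq S\in\cA$, we have $f_S(X)\ge-\delta|X||S\setminus X|$.
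\end{lemma}

\begin{proof}
By symmetry, assume $|X|\le|S|/2$. If $|X|\le\xi|S|$, then $f_S(X)\ge\sum_{v\in X}f_S(\{v\})-W|X|^2\ge-W\xi|X||S|$. Otherwise $f_S(X)\ge-W\xi^2|S|^2\ge-W\xi|X||S|$. Finally, $|S|\le2|S\setminus X|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Splitting only decreases $\Phi'$. By~\eqref{eq:proxy} and~\eqref{eq:start}, the first hypothesis of Lemma~\ref{lem:stable} holds with $\eta_1=O(\rho)\OPT$. Since $\Phi(\cB)\le\lambda\,\OPT$ and $\rho=O(\lambda)$, it follows that $\Phi(\cA)=O(\lambda)\OPT$. The same bound holds for $\Phi(\cA\wedge\cB)\le\Phi(\cA)+\OPT$.

Sum Lemma~\ref{lem:split} over the clusters $X$ of $\cA\wedge\cB$ and divide by two. Using~\eqref{eq:dist} and $U\le\Phi$, we get
\[
\Phi'(\cA)-\Phi'(\cA\wedge\cB)\le\delta\,|I(\cA)\setminus I(\cB)|\le\delta\,(\Phi(\cA)+\OPT).
\]
By~\eqref{eq:proxy}, the second hypothesis holds with $\eta_2=O(\lambda/W)\OPT=O(\OPT/\lambda)$. Lemma~\ref{lem:stable} gives $\disagree(\cA)\le(\lambda+O(\rho))\OPT$.
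\end{proof}

\section{Multipass Algorithms}\label{sec:two}

With two passes, the first can decide which negative weights are worth reading in the second.

\begin{theorem}\label{thm:two}
Two passes suffice to find a $(1+\epsilon)$-approximate clustering and to estimate $\OPT$ within $1+\epsilon$. The space is $\tO(nkW^2\epsilon^{-2})$ for $\mindisagree_k$ and $(W/\epsilon)^{O(W)}\cdot\tO(n)$ for $\mindisagree$.
\end{theorem}

\subsection{$\mindisagree_k$ in Two Passes}

Fix a reference clustering $\cC$. Sample each pair $e$ independently with a probability $p_e$, and let $\hng(\cA)$ be the sum of $|w_e|/p_e$ over the sampled negative edges in $I(\cA)$. Given $\cA$, put $\sigma(v)=\max\{|\cA(v)|,|\cC(v)|\}$. For a parameter $r\ge1$, call $\cA$ \emph{covered} if
\[
p_{uv}\ge\min\Big\{1,\frac r{\min\{\sigma(u),\sigma(v)\}}\Big\}\qquad\text{for all }uv\in I(\cA)\triangle I(\cC).
\]

\begin{lemma}\label{lem:cover}
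For a suitable $r=\tO(W^2\epsilon^{-2})$, with high probability every covered $\cA$ satisfies
\[
\big|(\hng(\cA)-\hng(\cC))-(\ngt(\cA)-\ngt(\cC))\big|\le\epsilon\,\dist(\cA,\cC).
\]
\end{lemma}

\begin{proof}
Call $v$ \emph{moved} if $|\cA(v)\cap\cC(v)|\le\sigma(v)/2$. A cluster can have more than half of its nodes in at most one cluster of the other clustering. Hence two unmoved nodes are together in $\cA$ exactly when they are together in $\cC$. A moved node has $|\cA(v)\triangle\cC(v)|\ge\sigma(v)/2$, so
\begin{equation}\label{eq:moved}
\sum_{v\text{ moved}}\sigma(v)\le4\,\dist(\cA,\cC).
\end{equation}
Only pairs in $I(\cA)\triangle I(\cC)$ with $p_e<1$ contribute to the error. Divide them into classes $F_j$, for $0\le j\le\log_2n$, according to $r/2^{j+1}\le p_e<r/2^j$. Since $\cA$ is covered, both endpoints of a pair in $F_j$ have $\sigma>2^j$.

Let $M_j$ be the set of moved nodes with $\sigma>2^{j-1}$, let $m=|M_j|$, and let $V_j=M_j\cup\{v:|\cC(v)|>2^{j-1}\}$. An unmoved node has $|\cC(v)|>\sigma(v)/2$, so $V_j$ contains every node with $\sigma>2^j$. The nodes of $V_j\setminus M_j$ are unmoved. The restriction of $\cA$ to $V_j$ is therefore determined by $M_j$ and one pointer for each $v\in M_j$. The pointer goes to a node of $\cA(v)\cap(V_j\setminus M_j)$ if there is one, and to the first node of $\cA(v)\cap M_j$ otherwise. So, for a given $m$, there are at most $n^{2m}$ possible sets $F_j$, and $F_j$ is empty if $m=0$.

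For a fixed set $F_j$, the error is a sum of independent centered terms whose signs are determined by $\cC$. Each has magnitude at most $W2^{j+1}/r$, and the variance is at most $W^22^{j+1}|F_j|/r$. For $0<\delta<1$, the error exceeds $\delta(|F_j|+m2^j)$ in magnitude with probability at most $2\exp(-\Omega(\delta^2rm/W^2))$. A suitable $r=O(W^2\delta^{-2}\log n)$ permits a union bound over all $j$, $m$ and $F_j$. By~\eqref{eq:moved}, $m2^j\le8\,\dist(\cA,\cC)$. Summing over $j$, with $\delta=\Theta(\epsilon/\log n)$, proves the lemma.
\end{proof}

\paragraph{The Second Pass.}
Suppose that the first pass has produced probabilities $p_e$ and a family $\cF$ of solutions, both represented implicitly, with the following properties:
\begin{enumerate}
\item[(i)] $\cF$ contains a solution of cost at most $(1+\epsilon)\OPT$;
\item[(ii)] every member of $\cF$ is covered, for a reference $\cC\in\cF$ that minimizes $U$ over $\cF$ up to a factor of $2$.
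\end{enumerate}
Such a reference can be found from the sketch of Theorem~\ref{thm:signs}, and it has $U(\cC)\le4\,\OPT$. Between the passes, draw the sample of pairs and store it, in $\tO(1+\sum_ep_e)$ space with high probability. In the second pass, read the weights of these pairs, compute $\ngt(\cC)$ exactly, and compute $h$. For every $\cA\in\cF$, the estimate
\[
h(\cA)+\ngt(\cC)+\hng(\cA)-\hng(\cC)
\]
differs from $\disagree(\cA)$ by at most $\epsilon\,\pos(\cA)+\epsilon(U(\cA)+U(\cC))\le6\epsilon\,\disagree(\cA)$. Minimizing it over $\cF$, with $\epsilon$ rescaled, gives both the clustering and the estimate of $\OPT$.

For $\mindisagree_k$, let $\cF$ consist of all clusterings with at most $k$ clusters. Choose $\cC$, and then put $p_{uv}=\min\{1,\,r/|\cC(u)|+r/|\cC(v)|\}$. Every clustering is covered, and $\sum_ep_e\le rkn$. This proves Theorem~\ref{thm:two} for $\mindisagree_k$.

\subsection{$\mindisagree$ in Two Passes}

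When there are many small clusters, these probabilities are too large. We restrict the sampling to pairs joined by short positive paths. Set
\[
\gamma=\frac1{W+1},\qquad\eta=\frac\gamma6,\qquad L=1+\frac{2W}{\eta\epsilon},\qquad\ell=\Big\lceil\frac8\gamma\Big\rceil,\qquad a=\frac{288\ln(8\ell)}{\gamma^2}.
\]
Splitting a cluster $S\in\cB$ cannot lower the cost. So the positive weight across any cut $(X,S\setminus X)$ is at least the number of negative edges across it, and
\begin{equation}\label{eq:dense}
\text{at least $\gamma|X||S\setminus X|$ positive edges join $X$ to $S\setminus X$.}
\end{equation}

Call $v\in S$ \emph{heavy} if it has more than $L|S|$ positive neighbors in $G$, and let $t_S$ be the number of heavy nodes in $S$. Then $\sum_St_S(L-1)|S|\le2\,\OPT$. Form a clustering $\cB'$ as follows. If $t_S\ge\eta|S|$, break $S$ into singletons. Otherwise make its heavy nodes singletons, and keep the remainder $S'$ as one cluster. The cost increases by at most $\sum_SW|S|t_S/\eta\le\epsilon\,\OPT$.

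\paragraph{The First Pass.}
For each power of two $s<2n$, run $O(\log n)$ independent copies of the following trial.
\begin{enumerate}
\item Choose $2\ell$ independent node sets, each containing every node independently with probability $\min\{1,a/s\}$. Their members are the \emph{hubs}.
\item Recover all positive edges that have a hub as an endpoint and whose endpoints both have positive degree at most $Ls$. With high probability, each node of such degree has $O(\ell aL+\log n)$ positive edges to hubs. So degree counters and sparse recovery suffice.
\item Say that $u$ and $v$ are \emph{linked} if they are joined by a path of at most $2\ell$ recovered edges whose inner nodes are all hubs.
\end{enumerate}
Counting paths by their number $t$ of inner nodes, the expected number of linked pairs is at most
\[
\sum_{t<2\ell}n(Ls)^{t+1}(2\ell a/s)^t=Kns,\qquad\text{where }K=(W/\epsilon)^{O(W)} .
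\]
Discard any trial that links more than $4Kns$ pairs; this happens with probability at most $1/4$. Links are not stored, but are recomputed from the recovered edges when needed.

\begin{lemma}\label{lem:link}
Let $S'\subseteq S$ be a cluster kept in $\cB'$, let $u,v\in S'$ be distinct, and let $|S|\le s<2|S|$. With probability at least $1/2$, a trial at scale $s$ links $u$ and $v$ and is not discarded.
\end{lemma}

\begin{proof}
Let $X_0=\{u\}$. Obtain $X_{i+1}$ from $X_i$ by adding all nodes of $S'$ with at least $\gamma|X_i|/12$ positive neighbors in $X_i$. Suppose that $|X_i|\le2|S|/3$. By~\eqref{eq:dense}, at least $(\gamma/3-\eta)|X_i||S|=\gamma|X_i||S|/6$ positive edges join $X_i$ to $S'\setminus X_i$. The nodes that are not added account for at most $\gamma|X_i||S|/12$ of them. So at least $\gamma|S|/12$ nodes are added.

It follows that $|X_1|\ge\gamma|S|/12$ and $|X_\ell|>2|S|/3$. The nodes of $X_1\setminus\{u\}$ are positive neighbors of $u$. For $i\ge1$, each node of $X_{i+1}\setminus X_i$ has at least $\gamma^2s/288$ positive neighbors in $X_i$. Define $Y_i$ from $v$ in the same way. Then $|X_\ell\cap Y_\ell|>s/6$.

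Pick a hub in $X_\ell\cap Y_\ell$. From it, step repeatedly to a neighboring hub in an earlier set $X_i$ until $X_1$ is reached, and end at $u$. Do the same towards $v$. This requires fewer than $2\ell$ choices of a hub, each among at least $\gamma^2s/288$ nodes. Use a different one of the $2\ell$ random sets for each choice. Given the earlier choices, each then fails with probability at most $\exp(-a\gamma^2/288)=1/(8\ell)$.

So with probability at least $3/4$ we obtain a walk from $u$ to $v$ through hubs, with at most $2\ell$ edges. It stays in $S'$, where positive degrees are at most $Ls$, so its edges are recovered. The walk contains a path that links $u$ and $v$. Subtracting the probability of a discard completes the proof.
\end{proof}

Put $p_e=\min\{1,3r/s\}$, where $s$ is the least scale at which a retained trial links $e$, and put $p_e=0$ if there is no such scale. Then $\sum_ep_e=O(Krn\log^2n)$. Let $\cF$ consist of the clusterings in which every pair $e$ inside a cluster $X$ has $p_e\ge\min\{1,r/|X|\}$.

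Property~(ii) holds for any reference in $\cF$. Indeed, a pair $uv\in I(\cA)\triangle I(\cC)$ lies inside a cluster $X$ of $\cA$ or of $\cC$, and $|X|\le\min\{\sigma(u),\sigma(v)\}$. For property~(i), note that $s<2|S|<3|S'|$ in Lemma~\ref{lem:link}. A union bound over pairs thus shows that $\cB'\in\cF$ with high probability. This completes the proof of Theorem~\ref{thm:two}.

\section{Lower Bounds}\label{sec:lower}

It remains to show that the ratios in Theorem~\ref{thm:main} and Corollary~\ref{cor:base} are the thresholds claimed in Table~\ref{tab}. We reduce from \textsc{Index}, in which Alice holds $m$ bits and sends one message to Bob, who must output a bit of his choice with probability $2/3$. The message must have $\Omega(m)$ bits~\cite{Ablayev}.

In every reduction, Alice encodes her bits in a matrix $x\in\{1,W\}^{q\times q}$ with $q=\Theta(n)$. She inserts the edges $a_ib_j$, for $1\le i,j\le q$, with weights $-x_{ij}$, and sends the state of the algorithm. Bob inserts all remaining pairs, with weight $-W$ unless we say otherwise. We assume $W>1$.

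\begin{theorem}\label{thm:lb1}
For $\mindisagree$, a one-pass algorithm needs $\Omega(n^2)$ bits to find a clustering within any factor less than $\sqrt W$, or to estimate $\OPT$ within any factor less than $W$.
\end{theorem}

\begin{proof}
To learn $x_{ij}$, Bob joins a further node $c$ to $a_i$ and to $b_j$ by positive edges of weight $t$. A clustering that keeps these three nodes together costs at least $x_{ij}$, and any other clustering costs at least $t$. Both values are attained, so $\OPT=\min\{x_{ij},t\}$.

Take $t=\sqrt W$. A clustering of cost less than $\sqrt W\cdot\OPT$ keeps the three nodes together if $x_{ij}=1$, and does not if $x_{ij}=W$. Now take $t=W$. Then $\OPT=x_{ij}$, and an estimate within a factor less than $W$ reveals it.
\end{proof}

\begin{theorem}\label{thm:lb2}
For $\mindisagree_k$ with $k$ fixed, a one-pass algorithm with a ratio less than $W$ needs $\Omega(n^2)$ bits to estimate $\OPT$ when $k\ge3$, and to find a clustering when $k\ge4$.
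\end{theorem}

\begin{proof}
Bob selects a small set $T$ of Alice's nodes. Using two further nodes $a_0$ and $b_0$, he forms the groups $\{a_0,\dots,a_q\}\setminus T$ and $\{b_0,\dots,b_q\}\setminus T$, and gives weight $+W$ to all pairs inside each group. He also adds $e$ extra nodes. A clustering of cost less than $W$ violates no edge of magnitude $W$. It must keep each group intact, and the edges at $a_0$ and $b_0$ force each group to be a cluster by itself. Each extra node must be a singleton. This leaves $k-2-e$ clusters for $T$.

For estimation, take $T=\{a_i,b_j\}$ and $e=k-3$. Making $T$ one cluster costs $x_{ij}$, and every other solution costs at least $W$. So $\OPT=x_{ij}$.

For finding a clustering, Alice encodes each bit by setting $(x_{i,2j-1},x_{i,2j})$ to $(1,W)$ or $(W,1)$. Bob takes $T=\{a_i,b_{2j-1},b_{2j}\}$ and $e=k-4$. Only two clusters remain for these three nodes. The unique solution of cost less than $W$ joins $a_i$ to its partner along the edge of weight $-1$. That solution has cost $1$, so the algorithm must return it, and it reveals the bit.
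\end{proof}

\end{document}
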